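\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Id}{Id}
\newcommand{\R}{\mathbb R}
\newcommand{\NN}{\mathbb N}

\begin{document}

\title{A short proof of the convergence of the Jacobi-Newton and Gauss-Seidel-Newton methods for a piecewise linear system}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent The main convergence theorem of Armijo, Bello-Cruz and Haeser states that, under the strong Sassenfeld condition, the system $x^++Tx=b$ has a unique solution, to which their Gauss-Seidel-Newton method converges from every starting point. We derive this theorem, and its companion for the Jacobi-Newton method, from a single inequality on the diameter of a block of consecutive iterates. The proof uses no auxiliary fixed point map and no row-by-row induction on the error. It covers negative diagonal entries, for which the estimate in the original proof fails, and it works under a weaker hypothesis. We also give a counterexample with integer iterates to the convergence of the semi-smooth Newton method for positive definite matrices of order three, and a brief proof of convergence for order two.
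\end{abstract}

\section{Introduction}

Given $T=(t_{ij})\in\R^{n\times n}$ and $b\in\R^n$, the problem studied here is to find $x\in\R^n$ with
\begin{equation}\label{eq:pwls}
x^++Tx=b,
\end{equation}
where $x^+$ has components $\max\{x_i,0\}$. This is another form of the absolute value equation $\hat Tx-|x|=-2b$ with $\hat T=-2T-\Id$. Let $P(x)$ be the diagonal matrix whose $i$-th diagonal entry is $1$ if $x_i>0$ and $0$ otherwise, so that $x^+=P(x)x$. Freezing this matrix at the current iterate gives the \emph{semi-smooth Newton method} (see \cite{BC}):
\begin{equation}\label{eq:newton}
(P(x^k)+T)x^{k+1}=b,\qquad k\in\NN.
\end{equation}
Split $T=L+D+U$ into its strictly lower triangular, diagonal and strictly upper triangular parts. Armijo, Bello-Cruz and Haeser \cite{ABH} introduced two cheaper iterations, the \emph{Jacobi-Newton} and \emph{Gauss-Seidel-Newton methods}, which are, respectively,
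\begin{align}
(P(x^k)+D)x^{k+1}&=b-(L+U)x^k,\label{eq:jn}\\
(P(x^k)+D+L)x^{k+1}&=b-Ux^k.\label{eq:gsn}
\end{align}
By the main theorem of \cite{ABH} we mean the following statement (Theorems 3.1 and 3.3 there): \emph{if $T$ satisfies the strong Sassenfeld condition, then \eqref{eq:pwls} has exactly one solution, and \eqref{eq:gsn} converges to it from every $x^0$.} Theorem 3.2 of \cite{ABH} says the same of \eqref{eq:jn} under strong diagonal dominance. Both conditions are recalled in Definition \ref{def:strong}.

The argument in \cite{ABH} has three parts. An induction over the rows shows that an auxiliary map is a contraction, which produces the solution. A second induction bounds the error of \eqref{eq:gsn}, and a separate computation bounds the error of \eqref{eq:jn}. The last two parts are valid only when the diagonal of $T$ is positive, which the statements do not assume; see Remark \ref{rem:gap}. We know of no other proof. The closest related results concern the generalized Gauss-Seidel method for absolute value equations of Edalatpour, Hezari and Salkuyeh \cite{EHS} and Luo et al.\ \cite{LLCCM}. That method solves each scalar nonlinear equation exactly, so it avoids the difficulty in \eqref{eq:jn} and \eqref{eq:gsn}: the sign is taken from the previous iterate, and $x^{k+1}$ depends discontinuously on $x^k$.

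Our proof measures the spread of the iterates instead of their distance to a solution. Over a block of iterations, a component either keeps its sign, and is then updated linearly, or takes values on both sides of zero, and then an outdated sign does no harm to the bound on its spread. This observation, Proposition \ref{prop:scalar}, is the new ingredient. It gives existence and the convergence of both methods at once. The other ingredients are known. Weighted maximum norms are standard for diagonally dominant problems, the classical Sassenfeld criterion is known to imply weighted diagonal dominance (see \cite{W}), and the passage from shrinking diameters to a Cauchy sequence follows \'Ciri\'c \cite{C}. We prove everything that we use.

The proof of the main theorem is in Section \ref{sec:main}. Section \ref{sec:newton}, which is independent of it, simplifies the other principal finding of \cite{ABH}: for symmetric positive definite $T$, iteration \eqref{eq:newton} converges when $n\le2$ and may cycle when $n=3$. Ben Gharbia and Gilbert \cite{BG} had found the same threshold for the Newton-min method on linear complementarity problems with a P-matrix; see also \cite{CHR} for cycling on a strictly convex quadratic program.

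\subsection{Notations and preliminaries}

Here $\NN=\{0,1,2,\dots\}$. For $u\in\R$, put $s(u):=1$ if $u>0$ and $s(u):=0$ otherwise, so that $P(x)=\diag(s(x_1),\dots,s(x_n))$. For a finite nonempty set $S\subset\R$, put $\diam S:=\max S-\min S$. A vector $w\in\R^n$ with positive components defines the norm $\|x\|_w:=\max_i|x_i|/w_i$. Finally, $d_i$ denotes the distance from $t_{ii}$ to the interval $[-1,0]$. Thus $d_i\ge|t_{ii}|-1$, and
\begin{equation}\label{eq:slopes}
\text{if $d_i>0$, then $t_{ii}$ and $t_{ii}+1$ have the same sign and absolute value at least $d_i$.}
\end{equation}

\section{The semi-smooth Newton method in low dimensions}\label{sec:newton}

In this section $T$ is symmetric and positive definite. Then so is every $P(x)+T$, and \eqref{eq:newton} is well defined. If $P(x^{k+1})=P(x^k)$, then $x^{k+1}$ solves \eqref{eq:pwls} and all later iterates equal it.

\begin{proposition}[Termination in three steps for $n\le 2$]
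If $n\le2$, then for every $x^0$ the iterate $x^3$ of \eqref{eq:newton} solves \eqref{eq:pwls}.
\end{proposition}

\begin{proof}
If $n=1$ or $b=0$, then $P(x^k)=P(b)$ for all $k\ge1$. Otherwise, put $\alpha_1:=t_{22}b_1-t_{12}b_2$ and $\alpha_2:=t_{11}b_2-t_{12}b_1$. Since $\det(P(x^k)+T)>0$, Cramer's rule gives
\[
s(x_1^{k+1})=s\big(\alpha_1+s(x_2^k)b_1\big),\qquad s(x_2^{k+1})=s\big(\alpha_2+s(x_1^k)b_2\big).
\]
With $v=(b_2,-b_1)^T$ we have $\alpha_1b_1+\alpha_2b_2=v^TTv>0$, so by symmetry we may assume $\alpha_1b_1>0$. Then $s(x_1^k)=s(b_1)$ for $k\ge1$. Hence $s(x_2^k)$ is constant for $k\ge2$, and $P(x^3)=P(x^2)$.
\end{proof}

\begin{example}[A cycle of integer points for $n=3$]
Take
\[
T=\frac1{22}\begin{pmatrix}14&-11&8\\-11&19&-13\\8&-13&9\end{pmatrix},\quad
b=\frac1{22}\begin{pmatrix}63\\-160\\109\end{pmatrix},\quad
x=\begin{pmatrix}1\\-3\\2\end{pmatrix},\quad
y=\begin{pmatrix}-1\\-9\\0\end{pmatrix},\quad
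z=\begin{pmatrix}-5\\1\\18\end{pmatrix}.
\]
The leading principal minors of $22T$ are $14$, $145$ and $11$, so $T$ is positive definite. Multiplying out,
\[
b-Ty=(-1,0,0)^T=P(x)y,\qquad b-Tz=0=P(y)z,\qquad b-Tx=(0,-3,2)^T=P(z)x.
\]
Thus \eqref{eq:newton} runs through the cycle $x\mapsto y\mapsto z\mapsto x$.
\end{example}

\section{Convergence of the Jacobi-Newton and Gauss-Seidel-Newton methods}\label{sec:main}

From now on $T$ is an arbitrary real square matrix. We first recall the hypotheses of \cite{ABH}.

\begin{definition}[Strong diagonal dominance and the strong Sassenfeld condition]\label{def:strong}
The matrix $T$ is strongly diagonally dominant if $1+\sum_{j\ne i}|t_{ij}|<|t_{ii}|$ for all $i$. It satisfies the strong Sassenfeld condition if its diagonal entries are nonzero and the positive numbers $\beta_1,\dots,\beta_n$ defined successively by
\begin{equation}\label{eq:beta}
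|t_{ii}|\beta_i=1+\sum_{j<i}|t_{ij}|\beta_j+\sum_{j>i}|t_{ij}|
\end{equation}
are all less than $1$.
\end{definition}

We need only the following consequence of these hypotheses.

\begin{proposition}[Weighted dominance]\label{prop:weights}
Under either condition of Definition \ref{def:strong}, there are $w_1,\dots,w_n>0$ such that
\begin{equation}\label{eq:dom}
\sum_{j\ne i}|t_{ij}|w_j<d_iw_i,\qquad i=1,\dots,n.
\end{equation}
\end{proposition}

\begin{proof}
Recall that $d_i\ge|t_{ii}|-1$. In the first case take $w_i=1$. In the second take $w_i=\beta_i$: since every $\beta_j<1$, the right-hand side of \eqref{eq:beta} exceeds $\beta_i+\sum_{j\ne i}|t_{ij}|\beta_j$.
\end{proof}

The next statement, about real numbers only, deals with the outdated sign.

\begin{proposition}[Spread of one component]\label{prop:scalar}
Suppose that $d_i>0$ and $N\ge k+2$. Let $u_k,\dots,u_N\in\R$, and put $c_l:=(t_{ii}+s(u_{l-1}))u_l$ for $k<l\le N$. Then
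\[
d_i\diam\{u_{k+2},\dots,u_N\}\le\diam\{c_{k+1},\dots,c_N\}.
\]
\end{proposition}

\begin{proof}
If $s(u_{k+1})=\dots=s(u_N)$, then $c_l=au_l$ for all $l\ge k+2$, with a single factor $a$ satisfying $|a|\ge d_i$, and the claim follows. Otherwise the largest term $u_p$ and the smallest term $u_r$ among $u_{k+1},\dots,u_N$ satisfy $u_p>0\ge u_r$. By \eqref{eq:slopes} we then have $c_pc_r\le0$ and
\[
|c_p-c_r|=|c_p|+|c_r|\ge d_i(|u_p|+|u_r|)=d_i(u_p-u_r).\qedhere
\]
\end{proof}

In view of Proposition \ref{prop:weights}, the following theorem contains Theorems 3.1, 3.2 and 3.3 of \cite{ABH}.

\begin{theorem}[Existence, uniqueness and global convergence]\label{thm:main}
Suppose that \eqref{eq:dom} holds for some $w_1,\dots,w_n>0$. Then, for every $b\in\R^n$, problem \eqref{eq:pwls} has exactly one solution $\bar x$. For every $x^0\in\R^n$, both methods \eqref{eq:jn} and \eqref{eq:gsn} are well defined and converge to $\bar x$.
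\end{theorem}

\begin{proof}
By \eqref{eq:dom}, every $d_i$ is positive, and there is $q\in(0,1)$ with $\sum_{j\ne i}|t_{ij}|w_j\le qd_iw_i$ for all $i$. By \eqref{eq:slopes}, the triangular systems \eqref{eq:jn} and \eqref{eq:gsn} are nonsingular. Let $(x^k)_{k\in\NN}$ be generated by either method, and put
\[
\Delta(k,N):=\max_{k\le l,m\le N}\|x^l-x^m\|_w.
\]

\emph{The diameters shrink.} Let $N\ge k+2$ and fix $i$. For $k<l\le N$, row $i$ of \eqref{eq:gsn} reads
\[
c_l:=\big(t_{ii}+s(x_i^{l-1})\big)x_i^l=b_i-\sum_{j<i}t_{ij}x_j^{l}-\sum_{j>i}t_{ij}x_j^{l-1}.
\]
For \eqref{eq:jn}, the first sum has $x_j^{l-1}$ in place of $x_j^l$. In both cases only $x^k,\dots,x^N$ occur on the right, and their $j$-th components differ by at most $w_j\Delta(k,N)$. Proposition \ref{prop:scalar} therefore gives
\[
d_i\diam\{x_i^{k+2},\dots,x_i^N\}\le\diam\{c_{k+1},\dots,c_N\}\le\sum_{j\ne i}|t_{ij}|w_j\,\Delta(k,N)\le qd_iw_i\,\Delta(k,N).
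\]
Dividing by $d_iw_i$ and maximizing over $i$, we obtain
\begin{equation}\label{eq:key}
\Delta(k+2,N)\le q\,\Delta(k,N).
\end{equation}

\emph{The iterates converge to a solution.} For $N\ge2$, the triangle inequality and \eqref{eq:key} give $\Delta(0,N)\le\Delta(0,2)+\Delta(2,N)\le\Delta(0,2)+q\Delta(0,N)$. Hence, by \eqref{eq:key} again,
\begin{equation}\label{eq:cauchy}
\Delta(2m,N)\le q^m\Delta(0,N)\le\frac{q^m}{1-q}\,\Delta(0,2),\qquad N\ge\max\{2m,2\}.
\end{equation}
So $(x^k)_{k\in\NN}$ is a Cauchy sequence; call its limit $\bar x$. Since
\[
P(x^k)x^{k+1}=(x^k)^++P(x^k)(x^{k+1}-x^k)\longrightarrow\bar x^+,
\]
passing to the limit in \eqref{eq:jn} or \eqref{eq:gsn} yields $\bar x^++T\bar x=b$.

\emph{The solution is unique.} Let $x$ and $y$ solve \eqref{eq:pwls}. The continuous function $h_i(u):=u^++t_{ii}u$ has slopes $t_{ii}$ and $t_{ii}+1$. So \eqref{eq:slopes} and row $i$ of \eqref{eq:pwls} give
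\[
d_i|x_i-y_i|\le|h_i(x_i)-h_i(y_i)|=\Big|\sum_{j\ne i}t_{ij}(x_j-y_j)\Big|\le qd_iw_i\|x-y\|_w.
\]
Thus $\|x-y\|_w\le q\|x-y\|_w$, and $x=y$.
\end{proof}

The remaining remarks compare this result with earlier ones.

\begin{remark}[The error need not decrease at each step]\label{rem:gap}
The proofs of Theorems 3.2 and 3.3 in \cite{ABH} bound $1/|t_{ii}+s(x_i^k)|$ by $1/|t_{ii}|$. For \eqref{eq:gsn} this leads to $\|x^{k+1}-\bar x\|_\infty\le(\max_i\beta_i)\|x^k-\bar x\|_\infty$. The estimate is correct for a positive diagonal, but false in general. Take $n=1$, $T=-3/2$, $b=3$ and $x^0=1$. Both conditions of Definition \ref{def:strong} hold, with $\beta_1=2/3$, and $\bar x=-2$. Both methods give $x^1=-6$, so the error grows from $3$ to $4$. Consequently, no argument by which each step reduces a norm of the error can prove the theorem as stated. Convergence is nevertheless geometric, since letting $N\to\infty$ in \eqref{eq:cauchy} gives
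\[
\|x^k-\bar x\|_w\le\frac{q^{\lfloor k/2\rfloor}}{1-q}\,\Delta(0,2),\qquad k\in\NN.
\]
\end{remark}

\begin{remark}[Scope of the hypothesis]
Theorem \ref{thm:main} shows that the strong Sassenfeld condition also suffices for the Jacobi-Newton method. When the diagonal of $T$ is positive, $d_i=t_{ii}$, so ordinary strict diagonal dominance by rows suffices for both methods. This is consistent with the unsolvable diagonally dominant system in \cite[Example 2]{ABH}, whose diagonal entries lie in $(-1,0)$. In terms of $\hat T=-2T-\Id$, condition \eqref{eq:dom} says that the comparison matrix of $\hat T$ minus $\Id$ is a nonsingular M-matrix. Unique solvability under that condition is known; it follows, after changing the signs of some rows, from \cite[Theorem 3.2]{LLCCM}.
\end{remark}

\section{Conclusions}

The existence and convergence results of \cite{ABH} for the Jacobi-Newton and Gauss-Seidel-Newton methods all follow from inequality \eqref{eq:key}: deleting the first two iterates of a block reduces its diameter by a fixed factor. The argument is the same for both methods and for diagonal entries of either sign. It also weakens the sufficient conditions for convergence, a problem raised at the end of \cite{ABH}. It does rely on diagonal dominance, and so does not address another question raised there, namely whether the Gauss-Seidel-Newton method converges for every symmetric positive definite $T$.

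\end{document}
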